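# Optimal Saturating Gates for Generalizing Long Time Scales with Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Forget gates that saturate faster than the sigmoid are known to learn long time scales faster, in a model where the gate ignores its input. We restore the input and ask what time scale the trained gate has on tokens it has not seen. Let $\theta\in(0,1)$ be the ratio of the test margin to the training margin. After $\tau$ steps of gradient descent, the test time scale is $\tau^{\theta+o(1)}$ for the sigmoid and only $\exp((\log\tau)^{\theta+o(1)})$ for the doubly exponential fast gate. We then optimize over gates. The best rate that can be sustained is
$$\tau\exp\Big(-(4+o(1))\sqrt{\log(1/\theta)\log\tau}\Big),$$
and attaining it forces a log-normal order of saturation. Under Adam, no gate sustains a growth exponent above $\frac{\theta}{2}\log(1/\beta_2)$ per step. This bound is sharp, the sigmoid approaches it, and the fast gate has exponent zero.

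## 1 Introduction

A gated recurrent neural network (RNN) keeps information for a long time by holding its forget gate close to 1, where the gate's derivative is small. Ohno, Kanai and Ida (2022) showed that a gate which converges to 1 faster nevertheless approaches 1 faster during training. This led them to the *fast gate* $\sigma(\sinh z)$, where $\sigma$ is the sigmoid. In their analysis a higher order of saturation always helps, so no gate is best.

That analysis gives the gate the same pre-activation at every time step. A real gate reads its input, and a new input can produce a smaller pre-activation than any training input did. We ask: **which order of saturation gives the longest time scale on unseen inputs?**

The answer can differ greatly from the training answer. Suppose a gate has been trained to a time scale of $10^6$ steps, and new tokens halve its pre-activation. The sigmoid then has a time scale of about $1000$ steps, and the fast gate about $13$. Very slow saturation is also harmful, because the weights must travel far. We determine the optimum between these effects.

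Our contributions are as follows:

- We compute the test time scale under gradient descent. No gate of higher order than the sigmoid improves on the sigmoid's exponent, and the fast gate grows more slowly than every power of $\tau$.
- We prove a ceiling for gradient descent with a sharp constant, construct a gate that attains it, and show that the optimal order of saturation is unique.
- We prove a sharp ceiling for Adam. There the optimal order is essentially exponential.

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Time Scale of a Forget Gate

When nothing is written to a memory cell, it evolves as $c_t=f_tc_{t-1}$, with $f_t=\phi(z_t)$ for a gate function $\phi$. Its *time scale* is $-1/\log\bar f$, where $\bar f$ is the geometric mean of the $f_t$ (Tallec and Ollivier 2018). We write
$$\ell(z)=-\log\phi(z),\qquad \Lambda(z)=-\log\ell(z).$$
A constant pre-activation $z$ thus gives the time scale $1/\ell(z)=e^{\Lambda(z)}$.

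### 2.2 Order of Saturation

**Definition 2.1.** Let $\mathcal F$ be the set of increasing bijections $\phi:\mathbb R\to(0,1)$ whose derivative is positive, Lipschitz, and monotone on some half-line $[z_0,\infty)$ with $z_0>0$. A gate is *regular* if its *index* $\nu=\lim_{z\to\infty}z\Lambda'(z)$ exists in $[0,\infty]$.

This is the class of Ohno et al., with positivity and Lipschitz continuity of $\phi'$ added. Since $\ell\sim1-\phi$, the growth of $\Lambda$ measures the order of saturation. If $\phi=\sigma\circ\alpha$, then $\Lambda=\alpha+o(1)$ and $\Lambda'\sim\alpha'$. The normalized softsign, for which $1-\phi(z)=1/(z+2)$ when $z\ge0$, has index 1. The sigmoid and the fast gate have index $\infty$.

Following Ohno et al., $\phi$ has a *higher order of saturation* than $\tilde\phi$ if $\tilde\phi^{-1}\circ\phi$ is eventually convex and $(1-\phi(z))/(1-\tilde\phi(bz))\to0$ for every $b>0$. They prove that in this case $\phi'(\phi^{-1}(f))/\tilde\phi'(\tilde\phi^{-1}(f))\to\infty$ as $f\to1$, which is what accelerates training.

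## 3 Related Work

Gu et al. (2020) and Ohno et al. (2022) modify the gate to ease training near saturation. Wang and Li (2024) and Zucchet and Orvieto (2024) study how the parametrization of recurrent weights affects stability and conditioning. We instead compare gates by their time scale outside the training set.

Our model is close to linear classification of separable data. There gradient descent converges to the maximum-margin direction for rapidly decaying losses (Soudry et al. 2018; Nacson et al. 2019; Lyu and Li 2020; Ji et al. 2020). The directional part of Theorem 4.4 adapts this known argument. Nacson et al. also compare loss tails, by the rate at which the margin converges, and find the exponential tail best in their family.

Shamir (2021) and Schliserman and Koren (2023) bound the population risk in the worst case over distributions. The tight bounds of the latter improve as the tail gets lighter, and they do not fall below order $1/n$ for $n$ samples. We treat a fixed instance and time scales far beyond $n$, where the dependence on the tail is not monotone. To our knowledge, the optimal tail in this regime has not been determined before.

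Siegel and Wojtowytsch (2023) relate path length to the decay of a gradient flow, and we use the same kind of energy estimate. For Adam, Bai et al. (2026) show that the decay of the second moment sets the linear rate on degenerate polynomials. That mechanism also underlies Lemma A.3. Vaswani, Sun and Babanezhad (2026) prove linear convergence of the training loss on separable data. These works do not optimize test performance over loss tails.

## 4 Analysis on Saturation and Generalization

### 4.1 Problem Setting

Let $f_t=\phi(\langle w,x_t\rangle)$, with $w,x_t\in\mathbb R^d$. We train the cell to retain its content along a sequence $x_1,\dots,x_n$:
$$L(w)=1-\prod_{i=1}^n\phi(\langle w,x_i\rangle).\tag{1}$$
This is the toy problem of Ohno et al. with target $\lambda_*=1$, without the assumption that $z_t$ is constant. A bias can be included as a constant coordinate. If $\phi(-z)=1-\phi(z)$, a step at which the gate should overwrite the cell is included by negating its token.

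Put $m(w)=\min_i\langle w,x_i\rangle$. We assume that the task is solvable, meaning $\gamma=\max_{\|u\|=1}m(u)>0$, and we write $\bar u$ for the maximizer.

Test tokens are drawn independently from a distribution $P$ with compact support $K$. By the law of large numbers, the time scale on a test stream is
$$T(w)=\frac1{\mathbb E_{x\sim P}\,\ell(\langle w,x\rangle)}.$$

In Sections 4 and 5, $w_\tau$ denotes gradient descent on $L$ from any initial point, with a constant step size $0<\eta\le1/\mathrm{Lip}(\nabla L)$. We write $m_\tau=m(w_\tau)$ and $T_\tau=T(w_\tau)$.

### 4.2 Margin Ratio

**Definition 4.1.** The *margin ratio* is $\theta=\gamma^{-1}\min_{x\in K}\langle\bar u,x\rangle$. For $\vartheta\in(0,1)$, we say that *condition* $\mathrm U(\vartheta)$ holds if, for every $\epsilon>0$,
$$\inf_{w\in\mathbb R^d}P\big\{x:\langle w,x\rangle\le(\vartheta+\epsilon)\max(m(w),0)\big\}>0.$$

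The ratio $\theta$ concerns the single direction $\bar u$. Condition U concerns all directions, so it can be used when the limiting direction is unknown. The setting of Ohno et al. has $\theta=1$. The next proposition gives natural settings with $\theta<1$.

**Proposition 4.2.**

(a) *Bounded noise.* If $\operatorname{conv}K$ contains the ball of radius $\delta\in(0,\gamma)$ around each $x_i$, then $\mathrm U(1-\delta/\gamma)$ holds. If $K$ is the union of these closed balls, then also $\theta=1-\delta/\gamma$.

(b) *Weaker tokens.* Let $\theta\in(0,1)$. Suppose that $d=1$, or that $P$ is uniform on $\{\theta x_1,\dots,\theta x_n\}$. Then $\mathrm U(\theta)$ holds, and $\min_{x\in K}\langle w,x\rangle=\theta m(w)$ whenever $m(w)>0$.

(c) *Sampling.* Suppose that the $x_i$ are independent draws from $P$, that $P$ has a density, and that $0\notin\operatorname{conv}K$. Then almost surely, for every $n$, we have $\theta<1$ and the first hypothesis of (a) holds for some $\delta$. Moreover $\theta\to1$ almost surely as $n\to\infty$.

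### 4.3 Short Test Time Scales via Fast Saturation

We first compare gates at the same training value $f$, independently of the optimizer. The hypothesis that accelerates training also reverses the ranking on weaker tokens.

**Proposition 4.3.** Let $\phi$ have a higher order of saturation than $\tilde\phi$, and let $\theta\in(0,1)$. For all $f$ close enough to 1,
$$\phi\big(\theta\,\phi^{-1}(f)\big)\le\tilde\phi\big(\theta\,\tilde\phi^{-1}(f)\big).$$

This is a tail version of the classical fact that the convex transform order implies the star order (Barlow and Proschan 1975). It leaves open whether faster training makes up for the loss. To decide this, let $r_\tau$ be the positive solution of
$$r^2/\ell(r)=\tau.$$

**Theorem 4.4.** Let $\phi$ be regular with index $\nu$.

(a) If $\nu=\infty$ and $\theta>0$, then $w_\tau/\|w_\tau\|\to\bar u$, $m_\tau\sim r_\tau$, and
$$\log T_\tau=\Lambda\big((\theta+o(1))\,r_\tau\big).$$

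(b) If $\nu<\infty$, then $T_\tau\le\tau^{\nu/(\nu+2)+o(1)}$. Equality holds if $\nu>0$ and $\langle x_i,x\rangle>0$ for all $i$ and all $x\in K$.

**Corollary 4.5.** Let $\theta\in(0,1)$. The sigmoid has $T_\tau=\tau^{\theta+o(1)}$. Every gate with a higher order of saturation has $T_\tau\le\tau^{\theta+o(1)}$. The fast gate has $\log T_\tau=(\log\tau)^{\theta+o(1)}$.

When equality holds in Theorem 4.4(b), even the softsign eventually beats the fast gate.

## 5 Optimal Gate for Gradient Descent

### 5.1 A Ceiling for Gate Functions

Theorem 4.4 suggests that $\tau/T_\tau$ is roughly $r^2\cdot\ell(\theta r)/\ell(r)$ at $r=r_\tau$. The first factor penalizes slow saturation, and the second penalizes fast saturation. We measure their combined cost by
$$D_\phi=\limsup_{\tau\to\infty}\frac{\log(\tau/T_\tau)}{\sqrt{\log\tau}}.$$

**Theorem 5.1.** Let $\vartheta\in(0,1)$ and $a=\log(1/\vartheta)$. Assume one of the following:

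(i) $\phi\in\mathcal F$ is arbitrary and $\mathrm U(\vartheta)$ holds;

(ii) $\phi$ is regular and $\vartheta=\theta$.

Then $D_\phi\ge4\sqrt a$. If equality holds, then $\Lambda(z)\sim(\log z)^2/a$ as $z\to\infty$.

In the bounded-noise and weaker-token models, case (i) applies with $\vartheta=\theta$, so no regularity is needed there.

### 5.2 Log-Normal Gate

The equality case identifies the order of saturation to aim for. It can be realized with the inverse of the function used in the fast gate. For $s>0$, define
$$\phi_s(z)=\sigma\Big(A\sqrt{1+s^2A^2}\Big),\qquad A=\operatorname{arsinh}z.$$
This gate is symmetric, agrees with $\sigma$ to first order at 0, and adds no trainable parameters. It satisfies $1-\phi_s(z)\asymp e^{-s\log^2(2z)}$.

**Theorem 5.2.** Let $\theta\in(0,1)$ and $a=\log(1/\theta)$. The gate $\phi_s$ is regular, and
$$T_\tau=\tau\exp\Big(-\Big(\frac{2(1+as)}{\sqrt s}+o(1)\Big)\sqrt{\log\tau}\Big).$$
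For $s=1/a$ the constant equals $4\sqrt a$, so Theorem 5.1 is sharp.

Every $\phi_s$ achieves $T_\tau=\tau^{1-o(1)}$ without knowledge of $\theta$. By the equality case of Theorem 5.1, however, no gate attains the optimal constant for two different values of $\theta$.

The best gate saturates faster as the training set grows. For example, if $P$ is uniform on $[1,2]$ and the $x_i$ are sampled from it, then $a=\log\min_ix_i$, and the optimal $s$ is of order $n$.

### 5.3 Test Time Scales of Specific Gates

Table 1 lists the gates by increasing order of saturation.

| Gate | $\Lambda(z)\sim$ | Test time scale $T_\tau$ |
|---|---|---|
| Softsign | $\log z$ | at most $\tau^{1/3+o(1)}$ |
| Log-normal, $s=1/a$ | $(\log z)^2/a$ | $\tau\,e^{-(4+o(1))\sqrt{a\log\tau}}$ |
| Sigmoid | $z$ | $\tau^{\theta+o(1)}$ |
| $\sigma(z+z^3)$ | $z^3$ | $\tau^{\theta^3+o(1)}$ |
| Fast | $e^z/2$ | $\exp((\log\tau)^{\theta+o(1)})$ |

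*Table 1: Gradient descent with $0<\theta<1$ and $a=\log(1/\theta)$.*

## 6 Optimal Gate for Adam

Gated RNNs are usually trained with RMSprop or Adam (Kingma and Ba 2015). With $g_\tau=\nabla L(w_\tau)$ and $\mu_{-1}=v_{-1}=0$, Adam performs the coordinatewise updates
$$\mu_\tau=\beta_1\mu_{\tau-1}+(1-\beta_1)g_\tau,\qquad v_\tau=\beta_2v_{\tau-1}+(1-\beta_2)g_\tau^2,\qquad w_{\tau+1}=w_\tau-\eta_\tau\frac{\mu_\tau}{\sqrt{v_\tau}}.$$
Here $\eta_\tau=\eta$, or $\eta_\tau$ is $\eta$ times the usual bias correction. We assume $0\le\beta_1<\sqrt{\beta_2}<1$, which includes RMSprop. As in Zhang, Zou and Cao (2024), we omit the stabilizing constant and assume that $g_0$ has no zero coordinate. Put
$$\kappa=\tfrac12\log(1/\beta_2),\qquad \lambda_\phi=\liminf_{\tau\to\infty}\frac{\log T_\tau}\tau.$$

**Theorem 6.1.** Assume $\mathrm U(\vartheta)$, and let $\eta>0$ be arbitrary.

(a) Every $\phi\in\mathcal F$ has $\lambda_\phi\le\vartheta\kappa$. If $\lambda_\phi>0$, then for some $c>0$ and all large $z$,
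$$cz\le\Lambda(z)\le z^{p+o(1)},\qquad p=\frac{\log(\kappa/\lambda_\phi)}{\log(1/\vartheta)}.$$
In particular, $\lambda_\phi=\vartheta\kappa$ forces $\Lambda(z)=z^{1+o(1)}$.

(b) The fast gate has $\log T_\tau\le\tau^{\vartheta+o(1)}$.

**Theorem 6.2.** In the setting of Proposition 4.2(b), suppose that all coordinates of the training tokens are positive. Then the sigmoid has $\lambda_\sigma>0$ for every $\eta>0$, and $\lambda_\sigma\to\theta\kappa$ as $\eta\to\infty$.

The ceiling in Theorem 6.1 is therefore sharp. Adam's steps are bounded, so exponential growth of the time scale requires at least exponential saturation. Its training speed is also capped by $\beta_2$, so much faster saturation only shortens the test time scale.

## 7 Conclusion

We determined how the order of saturation affects the time scale of a trained gate on unseen inputs. When the test margin is smaller than the training margin, the best order is log-normal for gradient descent and essentially exponential for Adam. The fast gate falls short by more than a constant in the exponent under both.

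The results are asymptotic and concern one unit whose gate depends only on its input, trained on a fixed sequence. We report no experiments, and the results do not contradict the finite-horizon experiments of Ohno et al. The leading terms in Table 1 suggest that the log-normal gate overtakes the sigmoid only after very long training. We proved sharpness for Adam only in the setting of Theorem 6.2. Gates that also read the hidden state remain open.

## A Details on Theoretical Results

Positive constants $c,C$ may depend on the gate, the data, the initial point, the hyperparameters and $\epsilon$. They do not depend on $\tau$ or $\zeta$. Let $R$ bound the norms of all training and test tokens, so that $m$ is $R$-Lipschitz.

With $z_i=\langle w,x_i\rangle$, we have
$$-\nabla L=\sum_iq_ix_i,\qquad q_i=(1-L)\,|\ell'(z_i)|\le\phi'(z_i).$$
Put $Q=\sum_iq_i$. Then $\langle-\nabla L,\bar u\rangle\ge\gamma Q$.

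Since $\phi$ is bounded, $\phi'$ is nonincreasing on $[z_0,\infty)$. Hence so is $|\ell'|=\phi'/\phi$, and $\ell$ is convex there. It follows that
$$q_i(z_i-\zeta)\le\ell(\zeta)\qquad\text{for all }w\text{ and all }\zeta\ge z_0.\tag{2}$$
Indeed, the left side is negative if $z_i<\zeta$. Otherwise it is at most $|\ell'(z_i)|(z_i-\zeta)\le\ell(\zeta)-\ell(z_i)$.

### A.1 Proofs of Propositions 4.2 and 4.3

*Proposition 4.2(a).* Fix $r\in(0,\delta)$. By compactness, the balls of radius $r$ centered in $K$ have $P$-mass bounded away from 0. For any $w$, some $x^*\in K$ satisfies $\langle w,x^*\rangle\le m(w)-\delta\|w\|$. Since $m(w)\le\gamma\|w\|$, every $x$ within distance $r$ of $x^*$ satisfies
$$\langle w,x\rangle\le m(w)-(\delta-r)\|w\|\le\Big(1-\frac{\delta-r}\gamma\Big)\max(m(w),0).$$
Taking $r$ small gives condition U. For the union of the balls, $\min_K\langle\bar u,x\rangle=\gamma-\delta$.

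*(b).* For weaker tokens, the token $\theta x_i$ with $i$ attaining $m(w)$ has mass at least $1/n$. For $d=1$, we may take the training tokens positive. Then $\min K=\theta\gamma$, and $m(w)=\gamma w$ for $w>0$. Both claims follow in each case.

*(c).* We have $\gamma=\operatorname{dist}(0,\operatorname{conv}\{x_i\})\ge\operatorname{dist}(0,\operatorname{conv}K)>0$. The boundary of a convex set is Lebesgue null, so almost surely every $x_i$ is interior to $\operatorname{conv}K$. This gives some $\delta>0$, and $\theta\le1-\delta/\gamma$. Also $\theta\ge1-\gamma^{-1}\max_{x\in K}\min_i\|x-x_i\|$, which tends to 1 almost surely. ∎

*Proposition 4.3.* The function $\psi=\tilde\phi^{-1}\circ\phi$ is eventually convex, and the limit condition gives $\psi(z)/z\to\infty$. By convexity, $z\psi'(z)-\psi(z)$ is eventually nondecreasing. It must become positive, since otherwise $\psi(z)/z$ would be bounded above. Thus $\psi(z)/z$ is eventually increasing, and $\psi(\theta z)\le\theta\psi(z)$ for large $z$. Put $z=\phi^{-1}(f)$ and apply $\tilde\phi$. ∎

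### A.2 Estimates for Gradient Descent

Write $\Delta_\tau=w_{\tau+1}-w_\tau$. The descent lemma gives
$$\|\Delta_\tau\|^2\le2\eta\,\big(L(w_\tau)-L(w_{\tau+1})\big).\tag{3}$$

**Lemma A.1.** For every $\phi\in\mathcal F$:

(a) $\sum_\tau\|\Delta_\tau\|^2<\infty$ and $m_\tau\to\infty$.

(b) For each $\epsilon\in(0,1)$ and large $\tau$, we have $\tau\ge c\,m_\tau^2/\ell((1-\epsilon)m_\tau)$.

(c) For large $\tau$, we have $\|w_\tau\|\le Cr_\tau$.

*Proof.* (a) Summability follows from (3), and it implies $Q_\tau\to0$. Since $L$ is nonincreasing along the iterates, $\phi(m_\tau)\ge1-L(w_0)>0$, so $m_\tau$ is bounded below. Also
$$Q_\tau\ge(1-L(w_0))\,|\ell'(m_\tau)|.\tag{4}$$
As $|\ell'|$ is positive and continuous, $m_\tau\to\infty$.

(b) Let $j$ be the first index with $m_j\ge(1-\epsilon)m_\tau$. The increments of the margin are bounded, so $m_j\le(1-\epsilon/2)m_\tau$ for large $\tau$. By Cauchy–Schwarz, (3), and $L\le n\ell(m)$,
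$$(\epsilon m_\tau/2)^2\le R^2\|w_\tau-w_j\|^2\le2\eta R^2\tau L(w_j)\le2\eta R^2n\,\tau\,\ell((1-\epsilon)m_\tau).$$

(c) We use the comparator argument familiar from separable classification, as in Shamir (2021) and Schliserman and Koren (2023). Let $\zeta=r_\tau\ge z_0$ and $u=\zeta\bar u/\gamma$, so that $\langle u,x_i\rangle\ge\zeta$ for all $i$. By (2), $\langle\Delta_j,w_j-u\rangle\le\eta n\ell(\zeta)$ for every $j$. Therefore
$$\|w_\tau-u\|^2\le\|w_0-u\|^2+2\eta n\tau\ell(\zeta)+\sum_j\|\Delta_j\|^2.$$
Since $\tau\ell(\zeta)=\zeta^2$, the right side is $O(\zeta^2)$. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

*Theorem 4.4(a).* Since $z\Lambda'(z)\to\infty$,
$$\Lambda(\xi z)-\Lambda(z)\to\infty\qquad\text{for every }\xi>1.\tag{5}$$

We first find the direction. By (2) with $\zeta=m_\tau$, we have $\sum_iq_iz_i\le m_\tau Q_\tau+n\ell(m_\tau)$. By (4),
$$m_\tau Q_\tau\ge c\,\ell(m_\tau)\,m_\tau\Lambda'(m_\tau),$$
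so the term $n\ell(m_\tau)$ is $o(m_\tau Q_\tau)$. Using $m_\tau\le\gamma\|w_\tau\|$ and $\eta\gamma Q_\tau\le\langle\Delta_\tau,\bar u\rangle$, we get for large $\tau$
$$\|w_{\tau+1}\|-\|w_\tau\|\le\frac{\langle\Delta_\tau,w_\tau\rangle+\|\Delta_\tau\|^2/2}{\|w_\tau\|}\le(1+o(1))\langle\Delta_\tau,\bar u\rangle+\|\Delta_\tau\|^2.$$
Summing, and using $\|w_\tau\|\to\infty$, gives $\|w_\tau\|\le(1+o(1))\langle w_\tau,\bar u\rangle$. Hence $w_\tau/\|w_\tau\|\to\bar u$ and $m_\tau\sim\gamma\langle w_\tau,\bar u\rangle$.

Next we find the size of the margin. The sequence $\langle w_\tau,\bar u\rangle$ increases. So there is a $j_0$ such that, for large $\tau$, we have $z_0\le m_j\le(1+\epsilon)m_\tau$ whenever $j_0\le j<\tau$. For these $j$, (4) gives
$$\langle\Delta_j,\bar u\rangle\ge c\,|\ell'((1+\epsilon)m_\tau)|\ge c\,\ell((1+\epsilon)m_\tau)/m_\tau.$$
Summing over $j$ yields $\tau\le Cm_\tau^2/\ell((1+\epsilon)m_\tau)$. Combine this with Lemma A.1(b), and absorb the constants using (5). We obtain
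$$(1-2\epsilon)m_\tau\le r_\tau\le(1+2\epsilon)m_\tau$$
for large $\tau$. Thus $m_\tau\sim r_\tau$.

Finally, $\langle w_\tau,x\rangle/m_\tau\to\langle\bar u,x\rangle/\gamma$ uniformly on $K$. The set where this limit is below $\theta+\epsilon/2$ has positive $P$-mass. Hence, for $0<\epsilon<\theta$ and large $\tau$,
$$c\,\ell((\theta+\epsilon)m_\tau)\le1/T_\tau\le\ell((\theta-\epsilon)m_\tau).\tag{6}$$
Absorbing $c$ by (5) proves the claim.

*(b).* Here $\Lambda(z)=(\nu+o(1))\log z$, so $r_\tau=\tau^{1/(\nu+2)+o(1)}$. Lemma A.1(c) gives $T_\tau\le1/\ell(Cr_\tau)$, which is the upper bound.

Under the extra hypotheses, $|\ell'(z)|=z^{-\nu-1+o(1)}$, and $\langle x_i,x\rangle\ge c$ on $K$. For $j_0\le j<\tau$ we have $z_0\le m_j\le Cr_\tau$. By (4), every $x\in K$ satisfies
$$\langle w_\tau,x\rangle\ge c\sum_{j<\tau}Q_j-C\ge c\,\tau\,|\ell'(Cr_\tau)|-C=\tau^{1/(\nu+2)+o(1)}.$$
This gives the matching lower bound. ∎

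*Corollary 4.5.* For the sigmoid, $r_\tau\sim\log\tau$. For the fast gate, $r_\tau\sim\log\log\tau$. Substitute these into Theorem 4.4(a).

Now let $\phi=\sigma\circ\alpha$ have a higher order than $\sigma$. The proof of Proposition 4.3 shows that $\alpha(z)/z$ is eventually increasing and that $z\alpha'(z)\ge\alpha(z)\to\infty$. So the index is $\infty$, and
$$\log T_\tau=\alpha((\theta+o(1))r_\tau)+o(1)\le(\theta+o(1))\,\alpha(r_\tau)\le(\theta+o(1))\log\tau.\qquad∎$$

### A.4 Proof of Theorem 5.1

The constant 4 comes from the following lemma. Its proof is a discrete form of the Riccati argument behind Kneser's oscillation criterion.

**Lemma A.2.** Let $b,B>0$. Suppose that $F$ is nondecreasing and eventually positive, and that for all large $y$,
$$F(y+b)+2y\le F(y)+B\sqrt{F(y)}.$$
Then $B\ge4\sqrt b$. Moreover, all limit points of $\sqrt{F(y)}/y$ lie between the roots $\rho_-\le\rho_+$ of
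$$h(\rho)=b\rho+1/\rho-B/2.$$

*Proof.* Put $\rho(y)=\sqrt{F(y)}/y$. By concavity of the square root,
$$\sqrt{F(y+b)}-\sqrt{F(y)}\le\frac{F(y+b)-F(y)}{2\sqrt{F(y)}}\le\frac B2-\frac1{\rho(y)}.$$
Subtracting $b\rho(y)$ from both sides gives
$$\rho(y+b)-\rho(y)\le-\frac{h(\rho(y))}{y+b}.\tag{7}$$
We apply (7) along a progression $y_j=y_0+jb$ with $y_0$ large. Note that $\sum_j1/y_j=\infty$.

If $B<4\sqrt b$, then $h\ge2\sqrt b-B/2>0$ everywhere. So $\rho(y_j)$ becomes negative, which is impossible.

Let $B\ge4\sqrt b$. The function $h$ is positive and decreasing on $(0,\rho_-)$. If $\rho(y_j)<\rho_-$ for some $j$, the sequence keeps decreasing and again becomes negative. Hence $\rho(y_j)\ge\rho_-$ for all $j$.

On $[\rho_++\epsilon,\infty)$, the function $h$ is bounded below by a positive constant. So the sequence decreases there and cannot stay there forever. Its upward steps are at most $B/(2y_j)\to0$. Therefore $\limsup_j\rho(y_j)\le\rho_++\epsilon$ for every $\epsilon>0$.

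Monotonicity of $F$ extends both bounds from the progression to all $y\to\infty$. ∎

**Crossing times.** We record a step that is used for both optimizers. Suppose that $m_\tau\to\infty$ with bounded increments, and that for every $\epsilon>0$ and large $\tau$,
$$T_\tau\le C/\ell((\vartheta+\epsilon)m_\tau).\tag{8}$$
Fix $\epsilon$ small enough that
$$b=\log\frac{1-\epsilon}{\vartheta+2\epsilon}>0,$$
and note that $b\to\log(1/\vartheta)$ as $\epsilon\to0$.

For large $\zeta$, let $\tau=\tau(\zeta)$ be the first step with $(\vartheta+2\epsilon)m_\tau\ge\zeta$. Then $\tau(\zeta)\to\infty$. Bounded increments give $(\vartheta+\epsilon)m_\tau\le\zeta$. Thus at $\tau=\tau(\zeta)$,
$$\log T_\tau\le\Lambda(\zeta)+C,\qquad(1-\epsilon)m_\tau\ge e^b\zeta,\qquad m_\tau\ge\zeta.\tag{9}$$

**Proof of the theorem.** In case (ii) with finite index, Theorem 4.4(b) gives $D_\phi=\infty$. In case (ii) with infinite index, (8) follows from (6). In case (i), it follows from $\mathrm U(\vartheta)$. So we may use (9), and we may assume $D_\phi<\infty$.

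Take $B>B'>\max(D_\phi,0)$. Put $y=\log\zeta$ and $F(y)=\Lambda(e^y)$, so that $F(y)\to\infty$. At $\tau=\tau(\zeta)$, the definition of $D_\phi$ and (9) give
$$\log\tau-B'\sqrt{\log\tau}\le F(y)+C.$$
Solving this quadratic inequality in $\sqrt{\log\tau}$ yields
$$\log\tau\le F(y)+B'\sqrt{F(y)}+C.$$
On the other hand, Lemma A.1(b) and (9) give
$$\log\tau\ge2y+F(y+b)-C.$$
Hence $F$ satisfies the hypothesis of Lemma A.2 with the constants $b$ and $B$, and so $B\ge4\sqrt b$. Letting $\epsilon\to0$ and $B\downarrow\max(D_\phi,0)$ gives $D_\phi\ge4\sqrt a$.

If $D_\phi=4\sqrt a$, then both roots $\rho_\pm$ tend to $1/\sqrt a$ in this limit. The function $F$ does not depend on $\epsilon$ or $B$, so $F(y)\sim y^2/a$. ∎

### A.5 Proof of Theorem 5.2

Write $\phi_s=\sigma\circ\alpha$. The function $\alpha$ is smooth and odd, with $\alpha'>0$ and with $\alpha',\alpha''$ bounded. As $z\to\infty$,
$$\alpha(z)=s\log^2(2z)+\frac1{2s}+o(1),\qquad z\alpha'(z)\sim2s\log z,\qquad\alpha''(z)\sim-\frac{2s\log z}{z^2}.$$
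Thus $\phi_s''=\sigma''(\alpha)\alpha'^2+\sigma'(\alpha)\alpha''$ is bounded and eventually negative. So $\phi_s\in\mathcal F$, and its index is $\infty$.

Put $y=\log(2r_\tau)$. The definition of $r_\tau$ and Theorem 4.4(a) give
$$\log\tau=sy^2+2y+O(1),\qquad\log T_\tau=s\,(y-a+o(1))^2+O(1).$$
Therefore $\log(\tau/T_\tau)=(2+2as+o(1))\,y$, and $y\sim\sqrt{(\log\tau)/s}$. ∎

### A.6 Proof of Theorem 6.1

With or without bias correction, $\eta\sqrt{1-\beta_2}\le\eta_\tau\le\eta/(1-\beta_1)$.

**Lemma A.3.** Under Adam, the steps $\|w_{\tau+1}-w_\tau\|$ are bounded. For each $\epsilon\in(0,1)$ there is an $M$ such that
$$m_\tau\ge M\quad\Longrightarrow\quad\Lambda((1-\epsilon)m_\tau)\le\kappa\tau.$$

*Proof.* Let $e_l=\|g_l/\sqrt{v_l}\|$. In every coordinate, $v_l\ge(1-\beta_2)g_l^2$ and $v_l\ge\beta_2^lv_0$. Hence
$$e_l\le C\min\big(1,\ e^{\kappa l}\|g_l\|\big).$$
Put $\varrho=\beta_1/\sqrt{\beta_2}<1$. Since $v_i\ge\beta_2^{i-l}v_l$ for $l\le i$,
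$$\|w_{i+1}-w_i\|\le C\sum_{l\le i}\varrho^{\,i-l}e_l.$$
In particular the steps are bounded. Now sum over $j\le i<\tau$. The terms with $l\le j$ contribute $O(1)$, so
$$\|w_\tau-w_j\|\le C+C\sum_{j<l<\tau}e_l.\tag{10}$$

Let $m_\tau$ be large, and put $\zeta=(1-\epsilon/2)m_\tau$. Let $j<\tau$ be the last index with $m_j<\zeta$. For $j<l<\tau$, all training pre-activations are at least $\zeta$. Monotonicity of $\phi'$ then gives
$$\|g_l\|\le nR\,\phi'(\zeta)\le nR\,(1-\phi(\zeta-1))\le nR\,\ell((1-\epsilon)m_\tau).$$
By (10),
$$\epsilon m_\tau/2\le R\|w_\tau-w_j\|\le C+Ce^{\kappa\tau}\ell((1-\epsilon)m_\tau).$$
For large $m_\tau$, this forces $e^{\kappa\tau}\ell((1-\epsilon)m_\tau)\ge1$. ∎

*Proof of (a).* Suppose $\lambda_\phi>0$, and fix a finite $\lambda\in(0,\lambda_\phi)$. Condition U gives
$$T_\tau\le C/\ell\big((\vartheta+\epsilon)\max(m_\tau,0)\big).\tag{11}$$
Since $T_\tau\to\infty$, we get $m_\tau\to\infty$, so (9) applies.

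At $\tau=\tau(\zeta)$ with $\zeta$ large, (9) and $\lambda<\lambda_\phi$ give $\lambda\tau\le\Lambda(\zeta)$. Bounded steps give $\tau\ge c\zeta$, and Lemma A.3 gives $\Lambda(e^b\zeta)\le\kappa\tau$. So for all large $\zeta$,
$$\Lambda(\zeta)\ge c\zeta,\qquad\Lambda(e^b\zeta)\le\frac\kappa\lambda\,\Lambda(\zeta).$$
Iterating the second inequality $j$ times and applying the first gives $ce^{jb}\le C(\kappa/\lambda)^j$ for all $j$. Hence $\lambda\le\kappa e^{-b}$. The same iteration, with monotonicity of $\Lambda$, gives $\Lambda(z)\le Cz^{\log(\kappa/\lambda)/b}$. Letting $\epsilon\to0$ and $\lambda\uparrow\lambda_\phi$ proves both claims.

*Proof of (b).* For the fast gate, $\Lambda(z)\sim e^z/2$. Lemma A.3 therefore gives $m_\tau\le(1+o(1))\log\tau$. Substitute this into (11) and let $\epsilon\to0$. ∎

### A.7 Proof of Theorem 6.2

In this proof, $c$ and $C$ do not depend on $\eta$ or $\lambda$.

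Every coordinate of $g_\tau$ is negative. So every coordinate of $w_\tau$ increases, and so does every $z_i$. In particular $1-L(w_\tau)\ge1-L(w_0)$ and $m_\tau\ge m_0$. For the sigmoid, $|\ell'(z)|=e^{-z}\sigma(z)$. Hence, in every coordinate,
$$ce^{-m_\tau}\le|g_\tau|\le Ce^{-m_\tau}.$$

Fix $\lambda\in(0,\kappa)$, and put $p_\tau=e^{\lambda\tau-m_\tau}$ and $\bar p_\tau=\max_{j\le\tau}p_j$. Then
$$v_\tau\le\frac{C\,\bar p_\tau^{\,2}\,e^{-2\lambda\tau}}{1-\beta_2e^{2\lambda}},\qquad|\mu_\tau|\ge(1-\beta_1)|g_\tau|\ge c\,p_\tau e^{-\lambda\tau}.$$
Since the token coordinates are positive,
$$m_{\tau+1}-m_\tau\ge c\,\eta\sqrt{1-\beta_2e^{2\lambda}}\;p_\tau/\bar p_\tau.$$

Suppose now that, with this constant $c$,
$$c\,\eta\sqrt{1-\beta_2e^{2\lambda}}\ge\lambda e^\lambda.\tag{12}$$
Then
$$p_{\tau+1}\le p_\tau\exp\big(\lambda-\lambda e^\lambda p_\tau/\bar p_\tau\big).$$
If $p_\tau\le e^{-\lambda}\bar p_\tau$, the right side is at most $\bar p_\tau$. Otherwise the exponent is negative, and the same bound holds. So $\bar p_\tau=p_0$ for all $\tau$, which means $m_\tau\ge m_0+\lambda\tau$.

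By Proposition 4.2(b), $T_\tau\ge1/\ell(\theta m_\tau)$ for large $\tau$. Hence $\lambda_\sigma\ge\theta\lambda$.

For each $\eta>0$, condition (12) holds when $\lambda$ is small enough, so $\lambda_\sigma>0$. For each $\lambda<\kappa$, it holds when $\eta$ is large enough. Together with the bound $\lambda_\sigma\le\theta\kappa$ from Theorem 6.1(a), this gives $\lambda_\sigma\to\theta\kappa$. ∎
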